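# Gradient Flow Depolarizes Long-Context Attention Towards a Golden-Ratio Logit Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention head trained to output a constant vector polarizes its scores when the weights that read token content are exactly zero. We ask what it learns when those weights are merely small. For Gaussian tokens, square loss with any nondegenerate design, and context length $T\to\infty$, we determine the limit of gradient flow with every block of the head trained. A random perturbation as small as $e^{-o(T)}$ reverses the outcome. The head converges to dense attention with identical values at all positions. The variance of its logits tends to $1/\varphi=0.618\ldots$, the inverse golden ratio, whatever the target, dimension and conditioning. No positional sink forms at any time. For isotropic loss, the known amplification of small score differences by $\cosh\|\beta_*\|$ is replaced by an explicit contraction.

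## 1 Introduction

Language models often direct much of their attention to one token (Xiao et al., 2024), and such sinks can serve as learned biases (Sun et al., 2024). Dense attention can produce a bias too, so an account of sinks has to explain the choice made by training.

The paper *Gradient Flow Polarizes Softmax Outputs Towards Low-Entropy Solutions*, cited below as [GFP], isolates this choice in a constant-bias task. It shows that heads whose content-reading, or *semantic*, weights vanish form an invariant set $\mathcal N$. On that set the head is a value–softmax model $V\sigma(a)$, whose scores polarize. Heads started near $\mathcal N$ are controlled over fixed time horizons.

Off $\mathcal N$, there is a second way to produce a constant. The head can tilt its attention towards tokens lying in some direction and output their weighted mean, which barely fluctuates in a long context. This leads to our question: *if the head may build its bias from either position or content, which does training choose, and how sharp is the resulting attention?*

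We show that content wins first. Position later takes over the output, but the attention pattern remains the one that content needed.

Our contributions are:

- We prove that the full head converges from small random semantic weights, and we identify its limit. The attention entropy is $\log T-1/(2\varphi)+o(1)$.
- We derive a system that replaces the value–softmax model in this regime and is accurate for all time. In it, a position holding more than $5/4$ of the uniform share can only lose attention.
- We prove that training contracts small positional score differences, and compute the factor for isotropic loss.

### 1.1 Related Work

**Value–softmax dynamics.** Varre et al. (2026) study polarization in the value–softmax model. [GFP] derives the model from an attention head and bounds perturbations on finite horizons, with an all-time bound for the linearized equation (Theorem B.5). Its Remark B.7 notes that attraction to $\mathcal N$ is not established. Xu et al. (2026) prove that the reduced square-loss flow has an interior limit from any initialization. We determine the nonlinear long-time behavior off $\mathcal N$. For other tasks, sinks can be necessary (Ran-Milo, 2026).

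**Long Gaussian contexts.** With infinitely many Gaussian tokens, softmax attention is linear (Castin et al., 2025). Boursier & Boyer (2026) compare finite- and infinite-context training on finite horizons and bound the limiting risk. They note that this does not give convergence of the parameters at fixed context length. We obtain that convergence for our task, and the limit differs from the infinite-context prediction. The idea that finite-context variance fixes the scale of the scores appears in the analysis of in-context regression by Chen et al. (2024), under a structured initialization. Here it interacts with $T$ trainable positional values and scores.

**Tools.** Our loss expansion is the delta method for self-normalized importance sampling (Owen, 2013, Chapter 9), with added control of derivatives in all positional parameters. The first training phase uses the balance law of linear networks (Du et al., 2018). The later phases follow the general picture of slow drift along a manifold of minimizers (Fenichel, 1979; Li et al., 2022), with estimates proved directly.

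## 2 Problem Setup

**Notation.** Norms are Euclidean or Frobenius, and $\sigma$ is the softmax. For $\Sigma\succ0$, let $\langle u,v\rangle_\Sigma=u^\top\Sigma v$ and $\|W\|_\Sigma=\|\Sigma^{1/2}W\|$. Three constants recur:
$$\varphi=\tfrac{1+\sqrt5}{2},\qquad \lambda=e^{1/\varphi}\approx1.855,\qquad \kappa=\varphi^2\lambda\approx4.857 .$$

**The head and the task.** The tokens $x_1,\dots,x_T,x_q$ are independent $N(0,I_d)$ vectors, and $X$ has rows $x_j^\top$. The head is equation (2) of [GFP]:
$$\widehat\beta=(V+WX^\top)s,\qquad s=\sigma\big(X(w+W_{xx}x_q)+a+W_{px}x_q\big).$$
The positional parameters are $V\in\mathbb R^{p\times T}$ and $a\in\mathbb R^T$. The semantic parameters are $W\in\mathbb R^{p\times d}$, $w\in\mathbb R^d$, and the query blocks $W_{xx},W_{px}$, which we stack into $N\in\mathbb R^{(d+T)\times d}$. All parameters follow the gradient flow of
$$L=\tfrac12\,\mathbb E\|\widehat\beta-\beta_*\|_\Sigma^2 .$$
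The matrix $\Sigma$ is the Gram matrix of the regression design. We fix $d,p\ge1$, $\Sigma\succ0$ and $\beta_*\ne0$, and let $T\to\infty$.

**Coordinates.** The sum $\sum_ja_j$ is conserved and does not affect the output, so we set it to zero. Write
$$V_j=\beta_*-m+\delta_j,\quad \sum_j\delta_j=0,\qquad \rho_j=e^{a_j},\qquad y=\|w\|^2,\qquad u=Ww .$$
Thus $m$ is the part of the target that the mean positional value has yet to learn, and $y$ is the variance of each logit when $N=0$. The pairs $\xi_j=(\delta_j,a_j)$ record how positions differ.

## 3 Depolarizing Effect of Token Content

We first describe the semantic weights and then the positional scores.

### 3.1 The golden-ratio limit

**Why content wins.** With diffuse attention, the mean positional value learns at rate $1/T$. The content term $WX^\top s$ is close to $Ww$, a two-layer linear network that grows at a rate independent of $T$. It therefore reaches the target first.

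**Why the golden ratio appears.** The remaining loss is sampling variance. For $W=uw^\top/y$, it is asymptotic to $k(y)\|u\|_\Sigma^2/(2T)$, where
$$k(y)=e^y\Big(1+\frac1y\Big),\qquad k'(y)=\frac{e^y(y^2+y-1)}{y^2}. \tag{1}$$
Sharp attention averages too few tokens, while flat attention needs a large $W$. The minimum is $k(1/\varphi)=\kappa$.

**Assumption 3.1.** For a constant $K$, we have $\|V(0)\|+\|a(0)\|\le K$. The semantic weights are independent centered Gaussians, with standard deviation $\varepsilon$ in $W,w$ and $\varepsilon_q$ in $N$, where
$$\varepsilon\to0,\qquad \log(1/\varepsilon)=o(T),\qquad 0\le\varepsilon_q\le\min(\varepsilon,T^{-2}).$$

This allows $\varepsilon=\varepsilon_q=T^{-2}$ as well as $\varepsilon=\varepsilon_q=e^{-\sqrt T}$. It also allows a few positions to start with an advantage of constant size. In the statements below, $o(1)$ means convergence to zero in probability.

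**Theorem 3.2.** *Under Assumption 3.1, the following hold with probability tending to one.*

*(a)* ***Content fits first.*** *At some time $t_1=o(T)$, we have $Ww=\beta_*+o(1)$ and $\|w\|^2=\|\beta_*\|+o(1)$.*

*(b)* ***Golden ratio and handover.*** *Uniformly over $t\ge T\log T$,*
$$\|w(t)\|^2=\frac1\varphi+o(1),\qquad Ww=m+o(1)=e^{-\kappa\Sigma t/T^2}\beta_*+o(1).$$

*(c)* ***Dense limit.*** *All parameters converge as $t\to\infty$, with $W(\infty)=0$, $V(\infty)=\beta_*\mathbf 1^\top$ and $N(\infty)=o(1)$. On a fresh input, the limiting attention satisfies*
$$-\sum_js_j\log s_j=\log T-\frac1{2\varphi}+o(1),\qquad T\|s\|^2=e^{1/\varphi}+o(1).$$

Once the values reach their limit, every $w$ has zero loss. The golden ratio is therefore selected by the training path.

### 3.2 Positional scores

On the time scale $\tau=t/T^2$, the positions decouple. Primes on time-dependent quantities denote $d/d\tau$. With $m(\tau)=e^{-\kappa\Sigma\tau}\beta_*$ and $\rho=e^a$, consider the one-position system
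$$
\begin{aligned}
\delta'&=\Sigma\big[(\kappa-\lambda\rho)(\rho-1)\,m-(\lambda-1)\rho^2\delta\big],\\
a'&=-\rho\big[\kappa(\rho-1)\|m\|_\Sigma^2+(2\lambda\rho-\lambda-\kappa)\langle m,\delta\rangle_\Sigma+(\lambda-1)\rho\|\delta\|_\Sigma^2\big].
\end{aligned}\tag{2}
$$
Near $\rho=1$, the cross terms give the value–score reinforcement of [GFP]. The other terms oppose it, because a position with extra weight or an unusual value adds variance to the output.

**Theorem 3.3.** *Under Assumption 3.1:*

*(a)* ***All-time reduction.*** *Let $\xi_j^\circ$ solve (2) from $\xi_j(0)$. Then*
$$\sup_{t\ge0}\sum_j\|\xi_j(t)-\xi_j^\circ(t/T^2)\|^2=o(1).$$

*(b)* ***No sink.*** *Uniformly in $j$ and $t\ge0$,*
$$T\,\mathbb E s_j(t)\le\max\{e^{a_j(0)},5/4\}+o(1).$$

*(c)* ***Contraction.*** *There is $G=G(\beta_*,\Sigma)\in(0,1)$ such that, if $V(0)=0$,*
$$\|a(\infty)-G\,a(0)\|\le C\|a(0)\|_\infty\|a(0)\|+o(1),$$
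*with $C$ independent of $T$. For $\Sigma=I$, the factor is the confluent hypergeometric value*
$$G={}_1F_1\Big(\frac{\kappa-1}{2\kappa};\ \frac{\kappa+\lambda-1}{2\kappa};\ -\frac{\|\beta_*\|^2}{2}\Big).$$

On $\mathcal N$, the corresponding factor for $\Sigma=I$ is $\cosh\|\beta_*\|$ ([GFP], Corollary B.6). At $\|\beta_*\|=2$, the reduced model multiplies small score differences by $3.76$, while the full head multiplies them by $0.35$.

## 4 Implications for Attention Sinks and Token Influence

**A sink that disappears.** Take $\Sigma=I$, $\|\beta_*\|=4$ and $V(0)=0$. Give position 1 a score advantage of $1$ over all others. Started on $\mathcal N$, it ends with attention at least $\min\{1/2,(\log T)^{-1/2}\}$ (Appendix D). After a perturbation of size $e^{-\sqrt T}$, its expected attention never exceeds $(e+o(1))/T$.

**Conditioning.** In the reduced model, ill-conditioning can force sharper attention ([GFP], Corollary 3.6). In Theorem 3.2, $\Sigma$ sets the speed of the handover but has no effect on the asymptotic entropy. The effective number of attended tokens, $1/\|s\|^2$, is about $0.54\,T$ for every fixed design.

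**Infinite-context models.** The linear model $Ww$ predicts a final logit variance of $\|\beta_*\|$. The head passes through that value, and a loss term of order $1/T$ then moves it to $1/\varphi$. The long-time and long-context limits do not commute.

## 5 Conclusion

For square loss in long contexts, the polarization of the constant-bias head is removed by very small semantic weights. The head first builds its bias from content and tunes its attention to minimize sampling variance. It then transfers the bias equally to all positions.

These results concern population gradient flow with Gaussian tokens and fixed $d,p,\Sigma,\beta_*$. They give no explicit threshold for $T$, and they require the query blocks to start at scale at most $T^{-2}$. The theorems of [GFP] on $\mathcal N$ are unaffected. Whether its one-hot limit for logistic loss survives off $\mathcal N$ remains open.

**AI use statement.** This paper was written by an AI system. No simulations were run.

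## References

[GFP] Anonymous. Gradient flow polarizes softmax outputs towards low-entropy solutions. Submission to ICLR 2027.

E. Boursier and C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. *ICML*, 2026. arXiv:2512.11784.

V. Castin, P. Ablin, J. A. Carrillo, and G. Peyré. A unified perspective on the dynamics of deep transformers. arXiv:2501.18322, 2025.

S. Chen, H. Sheen, T. Wang, and Z. Yang. Training dynamics of multi-head softmax attention for in-context learning. arXiv:2402.19442, 2024.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.

N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 31, 1979.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? *ICLR*, 2022.

A. Owen. *Monte Carlo Theory, Methods and Examples*. 2013.

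Y. Ran-Milo. Attention sinks are provably necessary in softmax transformers. arXiv:2603.11487, 2026.

M. Sun, X. Chen, J. Z. Kolter, and Z. Liu. Massive activations in large language models. *COLM*, 2024.

A. Varre, M. Rofin, and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

G. Xiao, Y. Tian, B. Chen, S. Han, and M. Lewis. Efficient streaming language models with attention sinks. *ICLR*, 2024.

S. Xu, M. Deng, and T. Zeng. Softmax routing dynamics in mixture-of-experts models: collapse and recovery. arXiv:2610.39442, 2026.

---

**Organization of the appendix.** Section A expands the loss and derives the equations of motion. Section B analyzes system (2). Section C proves both theorems, and Section D verifies the example of Section 4.

## A Preliminaries on the Full Head

**Standing notation.** The vector $\xi$ lies in $\mathcal C=\{\sum_j\xi_j=0\}$, and $\Pi$ is the orthogonal projection onto $\mathcal C$. Let
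$$\nu=\|m\|+\|W\|+\|\delta\| .$$
A function of $(m,W,w,\xi)$ is *regular* if, on every ball of fixed radius, it and its first two derivatives are bounded in operator norm uniformly in $T$. The symbol $\mathcal R$ denotes regular functions. Constants may depend on the radius but never on $T$. Derivatives of norms are upper right derivatives.

### A.1 Expansion of the loss

Let $L_0$ be the loss with $N$ set to zero. For that head, put $r=\beta_*-\mathbb E\widehat\beta$ and $\mathcal V=T\,\mathbb E\|\widehat\beta-\mathbb E\widehat\beta\|_\Sigma^2$, so that
$$L_0=\tfrac12\|r\|_\Sigma^2+\tfrac1{2T}\mathcal V.$$
Define $\mathcal V_0=e^y(\|W\|_\Sigma^2+\|u\|_\Sigma^2)$ and
$$h_j=\tfrac12\mathcal V_0(\rho_j-1)^2+e^y\rho_j(\rho_j-1)\langle u,\delta_j\rangle_\Sigma+\tfrac12(e^y-1)\rho_j^2\|\delta_j\|_\Sigma^2 .$$

**Lemma A.1.** *We have $r=m-u-\mathcal B/T$, and*
$$
\begin{aligned}
\mathcal B&=\sum_j(\rho_j-1)\delta_j+\mathcal R_1(W,w)+T^{-1}\mathcal R_2(W,w,\xi),\\
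\mathcal V&=\mathcal V_0+T^{-1/2}\mathcal R_3(W,w)+\frac2T\sum_jh_j+T^{-3/2}\mathcal R_4(W,w,\xi).
\end{aligned}
$$
*The functions $\mathcal R_1,\mathcal R_2$ are linear in $(W,\delta)$, and $\mathcal R_3,\mathcal R_4$ are quadratic forms in $(W,\delta)$.*

*Proof.* Set $f_j=\exp(\langle w,x_j\rangle-y/2)$ and
$$S=(Y,Z)=\frac1T\sum_j\rho_jf_j\big(\delta_j+W(x_j-w),\,1\big).$$
Then $\widehat\beta-\beta_*=u-m+Y/Z$. Gaussian tilting gives $\mathbb Ef_j=1$ and $\mathbb Ef_j(x_j-w)=0$, as well as
$$\mathbb Ef_j^2=e^y,\quad \mathbb Ef_j^2(x_j-w)=e^yw,\quad \mathbb Ef_j^2(x_j-w)(x_j-w)^\top=e^y(I+ww^\top).$$
In particular, $\bar S=\mathbb ES=(\bar Y,\bar Z)=\frac1T\sum_j\rho_j(\delta_j,1)$ does not depend on $(W,w)$. Put $\bar\delta=\bar Y/\bar Z$ and $U=Y-\bar\delta Z$. Then $U$ is centered, $Y/Z=\bar\delta+U/Z$, and
$$\frac UZ=\frac U{\bar Z}-\frac{U(Z-\bar Z)}{\bar Z^2}+\underbrace{\frac{U(Z-\bar Z)^2}{Z\bar Z^2}}_{Q_1},\qquad
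\frac{\|U\|_\Sigma^2}{Z^2}=\frac{\|U\|_\Sigma^2}{\bar Z^2}+\underbrace{\frac{\|U\|_\Sigma^2(\bar Z^2-Z^2)}{Z^2\bar Z^2}}_{Q_2}.$$

*Step 1: remainders.* We show, for $Q\in\{Q_1,Q_2\}$, that
$$\mathbb EQ=T^{-3/2}\mathcal R(W,w)+T^{-5/2}\mathcal R(W,w,\xi).\tag{3}$$
Let $\Gamma$ collect $S-\bar S$ and its derivatives of order at most two in $(W,w)$. It is an average of independent centered vectors, the $j$th depending on $\xi$ only through $\xi_j$. These vectors and their derivatives have bounded moments of all orders. By Rosenthal's inequality, $\Gamma=O(T^{-1/2})$ in every $L^n$. By convexity, $1/Z\le\frac1T\sum_j(\rho_jf_j)^{-1}$ also has bounded moments.

Any derivative of $Q$ of order at most two in $(W,w)$ has the form $\widetilde Q(\bar S,\Gamma)$. Here $\widetilde Q$ is a polynomial whose monomials have degree at least three in $\Gamma$, divided by powers of $Z$ and $\bar Z$. A derivative of $\widetilde Q$ of order $l$ in $\Gamma$, and any fixed order in $\bar S$, is therefore $O(T^{-(3-l)_+/2})$ in every $L^n$. The same holds at convex combinations of copies of $\Gamma$ with some tokens resampled. In particular, $\mathbb E\widetilde Q=O(T^{-3/2})$.

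Now differentiate in the $\xi_j$ as free variables. A derivative of $\bar S$ in $\xi_j$ is a deterministic $O(1/T)$ factor. A derivative of $\Gamma$ in $\xi_j$ is $1/T$ times a centered function of $x_j$. Against this centered factor, we may subtract a copy of the other factors with $x_j$ resampled, without changing the expectation. The mean value theorem then gains a further $1/T$ and adds one derivative in $\Gamma$.

For $i\ne j$, a term of $\partial_i\partial_j\mathbb E\widetilde Q$ with $l\in\{0,1,2\}$ centered factors is consequently
$$O\big(T^{-2}\,T^{-l}\,T^{-(3-2l)_+/2}\big)=O(T^{-7/2}).$$
For $i=j$, terms with two first-derivative factors are $O(T^{-2}T^{-1/2})$ without resampling. Terms with one second-derivative factor are $O(T^{-1}T^{-3/2})$, after resampling if that factor is centered. Summing along rows gives $\|\nabla_\xi^2\mathbb E\widetilde Q\|_{\rm op}=O(T^{-5/2})$.

By permutation symmetry, $\nabla_\xi\mathbb E\widetilde Q$ at $\xi=0$ is orthogonal to $\mathcal C$. Integrating the Hessian bound from $0$ to $\xi$ proves (3).

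*Step 2: main terms.* Independence gives
$$
\begin{aligned}
T\,\mathbb E[U(Z-\bar Z)]&=\frac1T\sum_j\rho_j^2\big[(e^y-1)(\delta_j-\bar\delta)+e^yu\big],\\
T\,\mathbb E\|U\|_\Sigma^2&=\frac1T\sum_j\rho_j^2\big[\mathcal V_0+2e^y\langle u,\delta_j-\bar\delta\rangle_\Sigma+(e^y-1)\|\delta_j-\bar\delta\|_\Sigma^2\big].
\end{aligned}
$$
If $\phi$ is smooth and $\phi(0)=0$, then $\sum_j\phi(\xi_j)$ is regular on $\mathcal C$, because its linear part sums to zero. Hence $\bar Z=1+T^{-1}\mathcal R$ and $T\bar\delta=\sum_j(\rho_j-1)\delta_j+T^{-1}\mathcal R$. Also, up to terms $T^{-2}\mathcal R$,
$$
\frac{\sum_j\rho_j^2}{T\bar Z^2}=1+\frac1T\sum_j(\rho_j-1)^2,\qquad
\frac{\sum_j\rho_j^2(\delta_j-\bar\delta)}{T\bar Z^2}=\frac1T\sum_j\rho_j(\rho_j-1)\delta_j,
$$
$$
\frac{\sum_j\rho_j^2\|\delta_j-\bar\delta\|_\Sigma^2}{T\bar Z^2}=\frac1T\sum_j\rho_j^2\|\delta_j\|_\Sigma^2 .
$$
Together with (3), this gives $T\,\mathbb E[U/Z]=\mathcal R(W,w)+T^{-1}\mathcal R$. Substitute into
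$$\mathcal B=T\bar\delta+T\,\mathbb E[U/Z],\qquad \mathcal V=T\,\mathbb E\|U/Z\|_\Sigma^2-T\|\mathbb E[U/Z]\|_\Sigma^2.$$
Every step preserves the degree in $(W,\delta)$. ∎

### A.2 The query blocks

For the rest of Section A, $(m,W,w,\xi)$ lies in a fixed ball and $\|N\|^2\le T^{-11/4}$.

**Lemma A.2.** *The gradient of $L-L_0$ in $(m,W,w,\xi)$ is $O(\nu\|N\|^2\log^3T)=O(T^{-5/2}\nu)$. Moreover,*
$$\frac{d}{dt}\|N\|\le C\Big(\frac{\|r\|}T+\frac\nu{T^2}\Big)\|N\|.\tag{4}$$

*Proof.* With $z=(w,a)$, we have $L=\mathbb E_{x_q}L_0(z+Nx_q)$. Let $M=1+\max_j\|x_j\|$. A unit change in $z$ changes each logit by at most $M$. Derivatives of softmax are bounded from $\ell^\infty$ to $\ell^1$, independently of $T$. Finally, $\widehat\beta-\beta_*=\sum_js_j(\delta_j-m+Wx_j)$.

It follows that, for all $z$ and $n\le4$,
$$\|\nabla_z^nL_0\|_{\rm op}\le C\nu^2\,\mathbb EM^{n+2}\le C\nu^2\log^3T.$$
One extra derivative in $(m,W,\delta)$ replaces $\nu^2$ by $\nu$. Taylor expansion, with the odd moments of $x_q$ vanishing, gives the first claim and
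$$\dot N=-\nabla_z^2L_0\,N+O(\nu^2\|N\|^3\log^3T).$$

It remains to bound the Hessian below. Direct differentiation gives
$$
\begin{aligned}
\tfrac12\nabla_w^2\mathcal V_0[v,v]&=(\|v\|^2+2\langle w,v\rangle^2)\mathcal V_0+4e^y\langle w,v\rangle\langle u,Wv\rangle_\Sigma+e^y\|Wv\|_\Sigma^2\\
&\ge\|W\|_\Sigma^2\|v\|^2-e^y\|Wv\|_\Sigma^2 .
\end{aligned}
$$
In a unit direction $(v,\alpha)$ of $z$, the first derivative of $r$ is $-Wv+O(\nu/T)$ and the second is $O(\nu/T)$. By Lemma A.1, the second derivative of $L_0$ is therefore at least
$$\Big(\frac12-\frac{e^y}T\Big)\|Wv\|_\Sigma^2+\frac{1-CT^{-1/2}}T\|W\|_\Sigma^2\|v\|^2-C\Big(\frac{\nu\|r\|}T+\frac{\nu^2}{T^2}\Big).$$
The first two terms are nonnegative for large $T$, which proves (4). ∎

### A.3 Equations of motion

Since $\|dV\|^2=T\|dm\|^2+\|d\delta\|^2$, we have $\dot m=-\nabla_mL/T$. The two lemmas give
$$
\begin{aligned}
T\dot m&=-\Sigma r+O(T^{-5/2}\nu),\\
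T^2\dot\xi&=-\Pi\nabla_\xi\sum_j\big[h_j-(\rho_j-1)\langle Tr,\delta_j\rangle_\Sigma\big]+O(\|r\|+T^{-1/2}\nu),
\end{aligned}\tag{5}
$$
where $r$ is held fixed under the gradient.

Suppose also that $y$ is bounded away from zero. With $k$ from (1), define
$$W_\perp=W-\frac{uw^\top}y,\qquad \ell=\frac{y\,k'(y)\|u\|_\Sigma^2}{y^2+\|u\|^2},\qquad g=\Sigma\big(Tr-k(y)u\big)-\ell u .$$
The vector $g$ measures how far the residual is from its instantaneous equilibrium. Note that $\|r\|\le C(\|g\|+\|W\|)/T$. We use the error sizes
$$\mathcal E=\frac{\|g\|+\nu}T+\frac{\|W\|}{\sqrt T},\qquad \mathcal E_w=\frac{\nu(1+\|g\|)}T+\frac{\|W\|^2}{\sqrt T}=O(\mathcal E).$$

**Lemma A.3.** *For large $T$,*
$$T\dot y=-2y^2\ell+O\big(\|u\|\|g\|+\|W_\perp\|^2+\mathcal E_w\big),\tag{6}$$
$$\frac d{dt}\|g\|_{\Sigma^{-1}}\le-c\|g\|_{\Sigma^{-1}}+C\big(\|W_\perp\|^2+T^{-1/2}\|W\|+\nu/T\big),\tag{7}$$
$$T\frac d{dt}\|W_\perp\|_\Sigma\le\big(-c+C\|g\|+C|\ell|\big)\|W_\perp\|_\Sigma+C\mathcal E.\tag{8}$$

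*Proof.* Lemmas A.1 and A.2 give
$$
\begin{aligned}
T\dot W&=\Sigma\big[Trw^\top-e^y(W+uw^\top)\big]+O(\mathcal E),\\
T\dot w&=W^\top\Sigma(Tr-e^yu)-\mathcal V_0w+O(\mathcal E_w).
\end{aligned}
$$
Using $\mathcal V_0=k\|u\|_\Sigma^2+e^y\|W_\perp\|_\Sigma^2$ and $k'=k-e^y/y^2$, these become
$$
\begin{aligned}
T\dot W&=(g+\ell u)w^\top-e^y\Sigma W_\perp+O(\mathcal E),\\
T\dot w&=W^\top(g+\ell u)-\big(k'\|u\|_\Sigma^2+e^y\|W_\perp\|_\Sigma^2\big)w+\frac{e^y}yW_\perp^\top\Sigma u+O(\mathcal E_w).
\end{aligned}\tag{9}
$$
Pairing the second line with $2w$ gives (6).

The definition of $\ell$ says that $\ell(y+\|u\|^2/y)=k'\|u\|_\Sigma^2$. Hence (9) gives
$$T\dot u=(yI+WW^\top)g+O(\|W_\perp\|^2+\mathcal E).$$
Now $Tr=Tm-Tu-\mathcal B$, and the time derivatives of $Tm$, $\mathcal B$, $ku$ and $\ell u$ are $O(\mathcal E)$ by (5) and (9). Thus
$$\dot g=-\Sigma(yI+WW^\top)g+O(\|W_\perp\|^2+\mathcal E).$$
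Pair this with $\Sigma^{-1}g$ and absorb the term $\|g\|/T$ to obtain (7).

Finally, differentiate $\|W_\perp\|_\Sigma^2=\|W\|_\Sigma^2-\|u\|_\Sigma^2/y$:
$$
\begin{aligned}
\frac T2\frac d{dt}\|W_\perp\|_\Sigma^2&=\langle\Sigma W_\perp,T\dot W\rangle-\frac1y\langle W_\perp^\top\Sigma u,T\dot w\rangle\\
&=-e^y\|\Sigma W_\perp\|^2-\frac{e^y}{y^2}\|W_\perp^\top\Sigma u\|^2+O\big((\|g\|+|\ell|)\|W_\perp\|^2+\mathcal E\|W_\perp\|\big).
\end{aligned}
$$
This proves (8). ∎

## B The One-Position System

**Lemma B.1.** *Let $(\delta,a)$ solve (2), with initial norm $n_0\le K$. There are constants $C,\gamma>0$, depending only on $K,\Sigma,\beta_*$, such that:*

*(a) $\rho(\tau)\le\max\{\rho(0),5/4\}$.*

*(b) $|a(\tau)|\le Cn_0$ and $\|\delta(\tau)\|\le Cn_0e^{-\gamma\tau}$. Moreover, $\kappa\Sigma\succeq2\gamma I$ and $(\lambda-1)\rho(\tau)^2\Sigma\succeq2\gamma I$.*

*(c) If $\delta(0)=0$, then $|a(\infty)-Ga(0)|\le Ca(0)^2$, with $G$ as in Theorem 3.3.*

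*Proof.* (a) At $\rho=5/4+x$, the bracket in the equation for $a'$ equals
$$\Big[\frac\kappa4\|m\|_\Sigma^2-\frac{\sqrt5}2\lambda\langle m,\delta\rangle_\Sigma+\frac54(\lambda-1)\|\delta\|_\Sigma^2\Big]+x\Big[\kappa\|m\|_\Sigma^2+2\lambda\langle m,\delta\rangle_\Sigma+(\lambda-1)\|\delta\|_\Sigma^2\Big].$$
Each form is positive definite exactly when $\lambda^2<\kappa(\lambda-1)$, that is, when $\lambda>\varphi$. This holds because $e^{1/\varphi}>1+1/\varphi=\varphi$. So $a'\le0$ whenever $\rho\ge5/4$.

(b) By (a), $|\rho-1|\le C\min\{1,|a|\}$. Thus $\|\delta\|'\le C\|m\|\min\{1,|a|\}$, and $\delta$ is bounded. In the derivative of $a-\|\delta\|^2/2$, the terms in $\|\delta\|_\Sigma^2$ cancel, leaving $O(\|m\|(|a|+\|\delta\|))$.

The quantity $\Phi=\|\delta\|+\big|a-\|\delta\|^2/2\big|$ is therefore comparable to $|a|+\|\delta\|$ and satisfies $\Phi'\le C\|m\|\Phi$. Since $\|m\|$ is integrable, $\Phi\le Cn_0$. In particular, $\rho$ is bounded below, so we can choose $\gamma$ as stated. Then $\|\delta\|'\le-2\gamma\|\delta\|+Cn_0e^{-2\gamma\tau}$, which gives the decay.

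(c) Work in an eigenbasis of $\Sigma$, with eigenvalues $\Sigma_i$, and put $v_i=\varphi m_i\delta_i$. Since $\kappa-\lambda=\varphi\lambda$, part (b) gives, up to errors $O(n_0^2e^{-\gamma\tau})$,
$$a'=\sum_i\Sigma_i(\lambda v_i-\kappa m_i^2a),\qquad v_i'=\Sigma_i\big(\kappa m_i^2a-(\kappa+\lambda-1)v_i\big).\tag{10}$$
This linear system has nonnegative off-diagonal coefficients and satisfies
$$\Big(a+\sum_iv_i\Big)'=-(\kappa-1)\sum_i\Sigma_iv_i.$$
It preserves nonnegativity and does not expand the $\ell^1$ norm. By Duhamel's formula, the errors contribute $O(n_0^2)$ in total.

Start (10) from $(a,v)=(1,0)$. The $v_i$ decay exponentially, so $a$ has a limit $G$. Some $v_i$ is positive for $\tau>0$, which gives $G<1$. Also $a'\ge-\kappa\|m\|_\Sigma^2a$, which gives $G\ge e^{-\|\beta_*\|^2/2}>0$.

For $\Sigma=I$, set $x=\|m\|^2/2$ and $v=\sum_iv_i$, so $x'=-2\kappa x$. The function $F(x)={}_1F_1(\frac{\kappa-1}{2\kappa};\frac{\kappa+\lambda-1}{2\kappa};-x)$ satisfies $F(0)=1$ and Kummer's equation
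$$2\kappa xF_{xx}+(2\kappa x+\kappa+\lambda-1)F_x+(\kappa-1)F=0.$$
Along (10), the derivative of $Fa+(F+F_x)v$ is $-v$ times the left side, so this quantity is conserved. Comparing $\tau=0$ with $\tau=\infty$ gives $G=F(\|\beta_*\|^2/2)$. ∎

## C Proofs of Theorems 3.2 and 3.3

Let $\zeta=(W,w)$ and $L_{\rm lin}(\zeta)=\frac12\|Ww-\beta_*\|_\Sigma^2$. The linear part of $-\nabla L_{\rm lin}$ at zero is the symmetric map
$$\mathcal A\zeta=(\Sigma\beta_*w^\top,\ W^\top\Sigma\beta_*).$$
Its eigenvalues lie in $\{0,\pm b_0\}$, where $b_0=\|\Sigma\beta_*\|$. Let $\zeta_+$ be the component of $\zeta$ in the $d$-dimensional eigenspace of $b_0$. The event
$$\|\zeta_+(0)\|\ge c_0\varepsilon,\qquad\|\zeta(0)\|\le\varepsilon/c_0,\qquad\|N(0)\|^2\le T\varepsilon_q^2/c_0$$
has probability tending to one as $c_0\downarrow0$, uniformly in $T$. It therefore suffices to fix $c_0$ and argue deterministically on this event.

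### C.1 Escape from the value–softmax model

**Lemma C.1.** *There is $t_1=o(T)$ at which*
$$\|u-\beta_*\|+\big|y-\|\beta_*\|\big|+\|W_\perp\|+\|g\|=o(1).$$
*On $[0,t_1]$, $\zeta$ is bounded, $\|m-\beta_*\|+\|\xi-\xi(0)\|=o(1)$, and $\|N\|\le2\|N(0)\|$.*

*Proof.* We work before $t_0=\sqrt{T\log(1/\varepsilon)}$, noting that $\log(1/\varepsilon)+\log^2T\ll t_0\ll T$. Initially $m=\beta_*+O(T^{-1/2})$. As long as $\zeta$ remains in a fixed ball, (4) and (5) give the claims on $m,\xi,N$.

By Lemma A.1, $L_0-\frac12\|Ww-m\|_\Sigma^2=T^{-1}\mathcal R$. This function is even in $\zeta$, by the symmetry $X\mapsto-X$, so its $\zeta$-gradient is $O(\|\zeta\|/T)$. Also $\|N\|^2\log^3T=o(\varepsilon)$. Therefore
$$\dot\zeta=-\nabla L_{\rm lin}(\zeta)+o(\|\zeta\|+\varepsilon).\tag{11}$$

*Step 1: growth.* Fix a small $\iota>0$. While $\|\zeta\|\le\iota$ and $\|\zeta_+\|\ge c_0\varepsilon$, we have $\|\dot\zeta-\mathcal A\zeta\|\le C\iota^2\|\zeta\|$ for large $T$. The ratio $q=\|\zeta-\zeta_+\|/\|\zeta_+\|$ then satisfies
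$$\dot q\le-b_0q+C\iota^2(1+q)^2,\qquad\frac d{dt}\log\|\zeta_+\|\ge b_0-C\iota^2(1+q).$$
Since $q(0)\le c_0^{-2}$, for small $\iota$ the ratio stays bounded and is at most $1/2$ after a bounded time. Meanwhile $\|\zeta_+\|$ grows at rate at least $b_0/2$, and $\|\zeta\|$ at rate at most $2b_0$. So $\|\zeta\|$ reaches $\iota$ at a time $\Theta(\log(1/\varepsilon))$, with $q\le1/2$. At that point
$$L_{\rm lin}(\zeta)=L_{\rm lin}(0)-\tfrac12\langle\zeta,\mathcal A\zeta\rangle+O(\iota^4)\le L_{\rm lin}(0)-b_0\iota^2/4.$$

*Step 2: fitting.* Run the exact flow of $L_{\rm lin}$ from there. It conserves $J=W^\top W-ww^\top$, and $\|J\|\le\iota^2$. Since its loss decreases, $c_\iota\le\|u\|\le C$. The identities
$$\|u\|^2=y^2+w^\top Jw,\qquad\|W\|^2=y+\operatorname{tr}J\tag{12}$$
bound $\zeta$ independently of $\iota$, and bound $y$ below in terms of $\iota$. As $\dot u=-(yI+WW^\top)\Sigma(u-\beta_*)$, we reach $\|u-\beta_*\|\le\iota$ within a time independent of $T$.

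By (11) and Grönwall's inequality, the actual flow reaches $\|u-\beta_*\|+\|J\|\le3\iota$ for large $T$. Let $\iota$ tend to zero slowly with $T$. We obtain a time $\hat t\le t_0/2$ at which $u=\beta_*+o(1)$ and $J=o(1)$. By (12), $y=\|\beta_*\|+o(1)$ and $W_\perp=o(1)$. Also $r=o(1)$, so $g=o(T)$.

*Step 3: relaxation.* Put $t_1=\hat t+\log^2T$. While $\zeta$ stays within a small fixed distance of $\zeta(\hat t)$, (7) gives $\|g(t)\|\le o(T)e^{-c(t-\hat t)}+C$. By (9), $\|\dot\zeta\|\le C(1+\|g\|)/T$. Hence $\zeta$ moves by $o(1)$ on $[\hat t,t_1]$, and $W_\perp$ remains $o(1)$. A second application of (7) gives $g(t_1)=o(1)$. ∎

This proves Theorem 3.2(a).

### C.2 Control for all time

Let $y_*=1/\varphi$, $y_-=\frac12\min\{y_*,\|\beta_*\|\}$ and $y_+=2\max\{y_*,\|\beta_*\|\}$. With $\gamma$ from Lemma B.1, put
$$m^\circ=e^{-\kappa\Sigma\tau}\beta_*,\qquad\omega=e^{-\gamma\tau},\qquad\mu=\|m\|+T^{-1/2}\omega.$$
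Summing the squared bounds of Lemma B.1(b) over positions, we can fix $R$, independent of $T$, such that
$$(1+y_-^{-1/2})\|m^\circ\|+\|\delta^\circ\|\le(R-1)\omega,\qquad\|a^\circ\|\le R-1.$$
Let $P=e^{C_1|y-y_*|}\|W_\perp\|_\Sigma$, with a constant $C_1$ chosen below. Choose $\vartheta\to0$ so slowly that $T^{-1/2}$ and all errors in Lemma C.1 are $o(\vartheta)$. Let $[t_1,t_*)$ be the maximal interval on which
$$\nu<R\omega,\quad\|a\|<R,\quad y_-<y<y_+,\quad\|N\|^2<T^{-11/4},\quad\max\{\|g\|_{\Sigma^{-1}},P\}<\vartheta\mu.\tag{13}$$
These conditions hold at $t_1$. We show that none can fail at a finite $t_*$.

On this interval, $\nu/T\le RT^{-1/2}\mu$. From $u=m-r-\mathcal B/T$ and (5), we obtain in turn
$$\|u-m\|\le CT^{-1/2}\mu,\quad\|W\|+T\|r\|\le C\mu,\quad\mathcal E\le CT^{-1/2}\mu,\quad|\dot\mu|\le C\mu/T^2.\tag{14}$$

*Step 1: the fast variables.* If $\|g\|_{\Sigma^{-1}}=\vartheta\mu$, then (7) bounds its derivative by
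$$-c\vartheta\mu+C(\vartheta^2+T^{-1/2})\mu<\vartheta\dot\mu.$$
Since $\ell$ has the sign of $y-y_*$, (6) gives $T\frac d{dt}|y-y_*|\le-2y_-^2|\ell|+o(1)$. For $C_1$ large, this cancels the term $C|\ell|$ in (8), so
$$T\dot P\le-\tfrac c2P+CT^{-1/2}\mu.$$
At $P=\vartheta\mu$, this gives $\dot P<\vartheta\dot\mu$. The last condition in (13) therefore cannot fail.

*Step 2: the logit variance.* Use $y^2+y-1=(y-y_*)(y+\varphi)$ and $\mu^2\le2\|m\|^2+2\omega/T$ in (6). With (14), this gives
$$\frac{dy}{d\tau}=-T\|m\|_\Sigma^2\big[\chi\cdot(y-y_*)+O(\vartheta)\big]+O(\omega),\qquad\chi=\frac{2ye^y(y+\varphi)}{y^2+\|u\|^2}\ge c.\tag{15}$$
Let $D$ be either the positive or the negative part of $y-y_*$, and fix $\tau_0>0$. By (14), $\mu\ge ce^{-C\tau}$. So for large $T$, $\|m\|$ is bounded below on $\tau\le\tau_0$. There, (15) gives
$$D(t)\le D(t_1)e^{-c(\tau_0)(t-t_1)/T}+o(1).$$
For $\tau\ge\tau_0$, (15) gives $D'\le C\omega$ whenever $D\ge C\vartheta$. Hence $D\le o(1)+Ce^{-\gamma\tau_0}$ there, with $C$ independent of $\tau_0$.

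Since $\tau_0$ is arbitrary, $D\le D(t_1)+o(1)$ throughout, and $y$ stays away from $y_\pm$. With $t_2=T\log T$, the same bounds give
$$y=y_*+o(1)\quad\text{uniformly on }[t_2,t_*).\tag{16}$$

*Step 3: the positional variables.* On $[t_1,\min\{t_2,t_*\})$, both $m$ and $\xi$ move by $O(t_2/T^2)=o(1)$. After $t_2$, (13), (14) and (16) give
$$e^y=\lambda+o(1),\quad u=m+o(\omega),\quad Tr=\kappa m+o(\omega),\quad\mathcal V_0=\kappa\|m\|_\Sigma^2+o(\omega).$$
Thus (5) becomes
$$m'=-\kappa\Sigma m+o(\omega),\qquad \xi'=-\Pi\big(\nabla H(m,\xi_j)\big)_j+o(\omega),$$
with errors in Euclidean norm, where
$$H=\tfrac\kappa2(\rho-1)^2\|m\|_\Sigma^2+(\lambda\rho-\kappa)(\rho-1)\langle m,\delta\rangle_\Sigma+\tfrac{\lambda-1}2\rho^2\|\delta\|_\Sigma^2 .$$
The negative gradient of $H$ in $(\delta,a)$ is the right side of (2).

The linear part of $\nabla H(m,\xi_j)$ sums to zero over $j$. The rest is $O(\|m\|\|\xi_j\|^2+\|\delta_j\|\|\xi_j\|)$ and sums to $O(\omega)$. Removing $\Pi$ therefore costs $O(T^{-1/2}\omega)$.

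The equation for $m$ gives $m-m^\circ=o(\omega)$. Let $D_\delta=\|\delta-\delta^\circ\|$ and $D_a=\|a-a^\circ\|$. Subtract (2), and use $(\lambda-1)(\rho_j^\circ)^2\Sigma\succeq2\gamma I$, to get
$$D_\delta'\le-2\gamma D_\delta+C\omega D_a+o(\omega),\qquad D_a'\le C\omega(D_\delta+D_a)+o(\omega).$$
As $\omega$ is integrable, Grönwall's inequality gives $D_\delta+D_a=o(1)$ uniformly. The first inequality then improves this to $D_\delta=o(\omega)$.

*Step 4: closing the argument.* We have $\|W\|\le\|u\|/\sqrt y+\|W_\perp\|$. Step 3 and the choice of $R$ give $\nu\le(R-1+o(1))\omega$ and $\|a\|\le R-1+o(1)$. By (4) and (14), $\|N\|'\le C\omega\|N\|$, so $\|N\|^2\le CT^{-3}$. No condition in (13) can fail, and $t_*=\infty$.

Steps 2 and 3 now prove Theorem 3.2(b). Together with Lemma C.1, they also prove Theorem 3.3(a).

### C.3 The limit and the attention weights

Since $\nu\le Re^{-\gamma t/T^2}$, we have $W\to0$ and $V_j\to\beta_*$ for every $j$. For fixed $T$, the velocities of $w,a,N$ are $O(\nu)$ and hence integrable. All parameters therefore converge.

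If $N=0$, then $Ts_j=\rho_jf_j/Z$. Because $w$ and $\|a\|$ are bounded, $Z\to1$ in every $L^n$ and $1/Z$ has bounded moments. Thus $T\,\mathbb Es_j=\rho_j+o(1)$, uniformly in $j$ and $t$. Chebyshev's inequality also gives, in probability,
$$\sum_js_j\log(Ts_j)=\mathbb E[f_1\log f_1]+o(1)=\frac y2+o(1),\qquad T\|s\|^2=e^y+o(1),$$
and $\sum_js_j|\log(Ts_j)|$ is bounded in probability.

Restoring $N$ multiplies each $s_j$ by a factor between $\exp(-2M\|N\|\|x_q\|)$ and its reciprocal. Both tend to one in every $L^n$, so these conclusions persist.

With (16), this proves Theorem 3.2(c). Theorem 3.3(b) and (c) follow from Theorem 3.3(a) and Lemma B.1(a) and (c). ∎

## D The Example of Section 4

On $\mathcal N$, every value is a multiple of $\beta_*/4$. Let $v_1$ be the coefficient at position 1, and $v_2$ the common coefficient elsewhere. Put $D=v_1-v_2$ and $\Delta=a_1-a_2$, so that $D(0)=0$ and $\Delta(0)=1$.

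The residual $4-v_2-s_1D$ solves a scalar linear equation with decay rate at least $\|s\|^2\ge1/T$. It stays positive and tends to zero. After absorbing it into the time variable,
$$\dot v_2=s_2,\qquad\dot D=s_1-s_2,\qquad\dot\Delta=s_1(1-s_1+s_2)D .$$
Thus $D$, $\Delta$ and $s_1$ are nondecreasing.

Suppose $s_1(\infty)\le1/2$. Then $d\Delta/dD\ge D/2$, so $1+D^2/4\le\Delta\le\log T$. Moreover,
$$\frac{dv_2}{dD}=\frac1{e^\Delta-1}\le\frac{e^{-D^2/4}}{e-1},\qquad\text{so}\qquad v_2\le\frac{\sqrt\pi}{e-1}<2 .$$
In the limit, $s_1D=4-v_2>2$ and $D\le2\sqrt{\log T}$. Hence $s_1(\infty)\ge(\log T)^{-1/2}$. ∎
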